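\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Val}{\mathsf{Val}}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Distributed Online Optimization with Byzantine Agents:\\
Logarithmically Many Weight Changes Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider scalar online convex optimization over a $(2F+1)$-robust network in which every non-faulty agent has at most $F$ Byzantine neighbours. Regret is measured on a convex combination of the non-faulty costs. Sahoo, Gokhale and Kalaimani obtained regret $\mathcal O((\ln T)^2)$ for strongly convex costs, with weights that may change at each of the $T$ steps. They left open the cases of time-invariant weights and of costs that are only convex. We give an algorithm with regret $\mathcal O(\ln T)$ for strongly convex costs and $\mathcal O(\sqrt T)$ for convex costs, with weights that change only $\mathcal O(\ln T)$ times. Both the regret and the number of changes are of optimal order among deterministic algorithms. More generally, on a fixed and known network, the minimax regret for weights with $K$ constant pieces is of order $\ln T+Te^{-\Theta(K)}$ in the first case and $\sqrt T+Te^{-\Theta(K)}$ in the second. In particular, time-invariant weights force linear regret, even with one faulty agent in a complete graph.
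\end{abstract}

\section{INTRODUCTION}
A network of sensors or controllers often has to make a decision whose cost is spread over its members and changes with time. In distributed online optimization, each agent commits to a decision before it learns its own part of the cost. Its regret is the excess of its total cost over that of the best fixed decision. For a single learner, the optimal regret after $T$ steps is of order $\sqrt T$ for convex costs and $\ln T$ for strongly convex costs~\cite{Zin03,HAK07,ABRT08}. Sublinear regret is also attainable over networks of reliable agents, see for example~\cite{AGL17}.

When some agents are Byzantine, the average of the non-faulty costs cannot be minimized exactly, even offline. Su and Vaidya~\cite{SV15} proved this and proposed to minimize a convex combination in which sufficiently many weights are bounded away from zero. Local filtering gives guarantees of a related kind on robust graphs~\cite{LZKS13,SG19}. Sahoo, Gokhale and Kalaimani~\cite{SGK21} carried the relaxation to the online problem. Their main theorem bounds each agent's regret by $\mathcal O((\ln T)^2)$ for strongly convex costs. Its weights depend on the attack and can be different at every step, so the objective being minimized has no guaranteed stability. They propose two problems: to find an algorithm with time-invariant weights, and to obtain regret $\mathcal O(T^{1-\delta})$ without strong convexity.

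Later work has mostly used other criteria. Dong, Wu, Ling and Tian~\cite{DWLT23} study the unweighted sum with a central server. They show that gradient descent with robust aggregation has linear regret, and they recover sublinear regret for i.i.d.\ costs. Liu, Tang and Mei~\cite{LTM25} bound dynamic regret under attacks on edges, using trusted links. They also review weighted dynamic regret under attacks on nodes. For weighted static regret they cite the bound of~\cite{SGK21}, and we know of no published improvement.

We determine how often the weights have to change. The contributions are the following.
\begin{itemize}
\item We give an algorithm with regret $\mathcal O(\ln T)$ for strongly convex costs and $\mathcal O(\sqrt T)$ for convex costs, whose weights have $\mathcal O(\ln T)$ constant pieces. At every step, $F+1$ weights are at least $1/(16N^2)$, where $N$ is the number of agents. The corresponding bound in~\cite{SGK21} is exponentially small in the number of non-faulty agents.
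\item We show that the price of allowing only $K$ pieces is $Te^{-\Theta(K)}$. No deterministic algorithm has sublinear regret with time-invariant weights, and regret $\mathcal O(T^{1-\delta})$ already requires $\Omega(\ln T)$ pieces. This answers the first problem of~\cite{SGK21} negatively and the second positively.
\end{itemize}

The comparison with~\cite{SGK21} needs two qualifications. First, the square in their bound comes from an $\mathcal O(\ln T)$ estimate for the distance between an iterate and the comparator, and it disappears if the iterates are known to be bounded. The substantial gain here is thus the control of the weights. Second, their agents exchange one number per step and need not know the graph. Ours also communicate with their neighbours once per step, but they know the graph and send longer messages, of exponential size in $N$ in general. The size is polynomial if there are at most $F$ faulty agents in total. Our lower bound holds regardless of message size.

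Section~\ref{sec:prelim} describes the network and the adversary, and Section~\ref{sec:problem} defines the regret. The algorithm, the theorems and their proofs are in Section~\ref{sec:main}. Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $[k]=\{1,\dots,k\}$. A stochastic vector on a set has non-negative entries that sum to one and vanish outside that set. The projection onto the interval $X$ is $\Pi$, and $\mathbf 1(\cdot)$ is the indicator of a statement.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Graph Theory}
The agents are the vertices $\cV=[N]$, $N\ge2$, of an undirected graph $\cG$. We use the following notions from~\cite{LZKS13}.

\begin{definition}[Reachability and robustness]
A set $\mathcal S\subseteq\cV$ is $r$-reachable if one of its vertices has at least $r$ neighbours outside $\mathcal S$. The graph is $r$-robust if, out of any two disjoint nonempty sets of vertices, at least one is $r$-reachable.
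\end{definition}

Taking two singletons shows that a $(2F+1)$-robust graph has $N\ge 2F+2$.

\subsection{The Adversarial Model}
An unknown fixed set $\cA$ of agents is Byzantine. These agents know everything, may collude, and may send different messages to different neighbours. The non-faulty agents form the set $\cR=\cV\setminus\cA$.

\begin{definition}[Local and small sets]
A proper subset $A$ of $\cV$ is $F$-local if every vertex outside $A$ has at most $F$ neighbours in $A$. A set is small if it is contained in an $F$-local set.
\end{definition}

In~\cite{SGK21} the vertices inside $A$ obey the bound as well, so our adversary is at least as general. Every set of at most $F$ vertices is $F$-local. If $\cA$ is $F$-local, then every set that is not small contains a non-faulty agent. To test a set, keep adding vertices that have more than $F$ neighbours in it. The set is small exactly when this process stops short of $\cV$.

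\section{PROBLEM STATEMENT}\label{sec:problem}
At step $t\in[T]$, each agent $i\in\cR$ plays $x_i(t)\in\R$. It then learns its cost $f_t^i:\R\to\R$ and exchanges one message with each neighbour. Algorithms are deterministic. They may depend on $\cG$, $F$, $T$ and the constants in Assumption~\ref{as:cost} below, and messages may have any length. An \emph{execution} is specified by $\cA$, the costs and the messages of the faulty agents.

\begin{definition}[Weights]
A weight sequence $\alpha=(\alpha(t))_{t\in[T]}$ consists of stochastic vectors on $\cR$. It has at most $K$ pieces if $[T]$ can be split into at most $K$ intervals on each of which $\alpha$ is constant. It is $(\beta,\gamma)$-balanced if every $\alpha(t)$ has at least $\gamma$ entries that are at least $\beta$.
\end{definition}

\begin{definition}[Agent's Regret]
The regret of $j\in\cR$ for the weights $\alpha$ is
\[
\Reg^j_{\alpha,T}=\sum_{t=1}^T\sum_{i\in\cR}\alpha_i(t)f_t^i(x_j(t))-\min_{z\in\R}\sum_{t=1}^T\sum_{i\in\cR}\alpha_i(t)f_t^i(z).
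\]
\end{definition}

This is the agent's regret of~\cite{SGK21} with the least favourable comparator. As there, the weights are common to all agents and may depend on the whole execution. The \emph{network regret} of~\cite{SGK21} has $x_i(t)$ in place of $x_j(t)$. All non-faulty agents play the same point in our algorithm, so our upper bounds cover the network regret too.

\begin{assumption}\label{as:cost}
There are a compact interval $X$ of length $D>0$ and constants $L>0$, $\rho\ge0$ such that:
\begin{enumerate}
\item Each cost $f=f_t^i$ is convex and has a minimizer in $X$.
\item For $x,z\in X$ and $g\in\partial f(x)$, we have $|g|\le L$ and $f(z)\ge f(x)+g(z-x)+\frac\rho2(z-x)^2$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:net}
The graph is static, undirected and $(2F+1)$-robust, with $F\ge1$. The set $\cA$ is $F$-local.
\end{assumption}

The setting of~\cite{SGK21} is the case $\rho>0$, with $X$ a ball that contains the minimizers and on which the costs are strongly convex. Assumption~\ref{as:cost} gives $f(\Pi z)\le f(z)$, so the minimum in the regret is attained in $X$. It also gives $\rho D\le2L$.

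We study the minimax regret
\[
\Val(T,K)=\inf_{\text{algorithms}}\ \sup_{\text{executions}}\ \inf_{\alpha}\ \max_{j\in\cR}\Reg^j_{\alpha,T},
\]
where $\alpha$ ranges over the $(\frac1{16N^2},F+1)$-balanced sequences with at most $K$ pieces.

\section{MAIN RESULTS}\label{sec:main}
We begin with the algorithm. Its constants, which we have not optimized, are
\[
\Delta=3N^2,\qquad P=\lceil 2^{22}N^2\ln N\rceil,\qquad Q=NP,\qquad H=3\cdot2^{12}N\Delta L^2 .
\]
They satisfy $16H\le QL^2$.

At step $t$ all non-faulty agents play one point $x(t)\in X$, and agent $i$ announces a subgradient $g_i(t)\in\partial f_t^i(x(t))$. Proposition~\ref{prop:table} below lets them agree, within $\Delta$ steps, on a vector $g(t)\in[-L,L]^N$ whose non-faulty entries are correct. Each of them feeds these vectors to its own copy of Algorithm~\ref{alg}, which computes a point $y_t$ from $g(1),\dots,g(t-1)$. The point played is
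\begin{equation}\label{eq:play}
x(t)=y_{\max\{1,\,t-\Delta\}},
\end{equation}
which is available in time. For the analysis, set to zero the faulty entries of any $g(t)$ on which agreement is still pending at time $T$. This affects no decision.

Time is divided into \emph{epochs}, epochs into \emph{rounds}, and rounds into \emph{stages}. The weights will be constant on each stage. The three levels have the following roles.
\begin{itemize}
\item A stage lasts while the cumulative subgradients of the active agents stay within a tolerance $b$ of each other. During this time the regret can be kept low for all active agents at once.
\item A round collects disagreements until some of them must involve non-faulty agents. The freedom to choose the weights then lowers the regret against $z$ by a multiple of $b|z-v|$, where $v$ is a known point.
\item An epoch has a budget $Z+S|z-c|$ for the regret against $z$. Its gains double the product $ZS$ for the next epoch. This product is polynomially bounded in $T$, so there are $\mathcal O(\ln T)$ epochs.
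\end{itemize}
Several ingredients are borrowed. A stage runs follow-the-regularized-leader~\cite{Haz16} on the exponential potential of prediction with expert advice~\cite{CL06}, which is also used for multiple objectives in~\cite{LNPR21}. Removing agents whose cumulative gradients stray from a median is an idea of~\cite{AAL18}. Restarting from the average of an epoch to exploit strong convexity is taken from~\cite{HK14}.

An epoch with parameters $(c,Z,S)$ uses
\begin{equation}\label{eq:param}
w=\frac{64Z}{S},\qquad \kappa=\frac{S^2}{512Z},\qquad \mu=\frac{\kappa}{2N},\qquad b=\frac{64S}{P},\qquad \tau=\frac{b^2}{4\mu}.
\end{equation}
The three levels are opened as follows. Opening one ends its predecessor.
\begin{itemize}
\item \emph{Epoch:} compute \eqref{eq:param}, set $u\gets c$, and open a round.
\item \emph{Round:} set $U^+\gets\emptyset$, $U^-\gets\emptyset$ and $\bar M\gets0$, and open a stage.
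\item \emph{Stage:} set $W\gets\cV\setminus(U^+\cup U^-)$. For each $i\in W$, set $G_i\gets0$ and $\ell_i(\cdot)\gets0$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Byzantine-Resilient Online Optimization with Few Weight Changes}\label{alg}
\begin{algorithmic}
\STATE Given $S_1\ge QL$, set $c\gets$ midpoint of $X$, $S\gets S_1$, $Z\gets S_1D$, and open an epoch.
\FOR{$t=1$ to $T$}
\STATE $y_t\gets\argmin_{z\in X}\Psi(z)$, where $\Psi(z)=\mu(z-u)^2-\tau\ln\sum_{i\in W}e^{\ell_i(z)/\tau}$.
\STATE For $i\in W$: $\ell_i(z)\gets\ell_i(z)+g_i(t)(y_t-z)$ and $G_i\gets G_i+g_i(t)$.
\STATE $m\gets$ the least number for which $\{i\in W:G_i\le m\}$ is not small.
\STATE $M\gets\bar M+m$.
\IF{$\max_{i\in W}G_i-\min_{i\in W}G_i\ge b$}
\STATE Declare the stage \emph{complete} and set $\bar M\gets M$.
\STATE Add the first $i\in W$ with $|G_i-m|\ge b/2$ to $U^\sigma$, where $\sigma$ is the sign of $G_i-m$.
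\STATE If $U^\sigma$ is no longer small, declare the round \emph{complete} and set $M\gets M+\sigma b/4$.
\ENDIF
\STATE $v\gets\Pi(u-M/\kappa)$.
\IF{$|v-c|\ge w$}
\STATE (E1) Keep $c$, set $(Z,S)\gets(4Z,S/2)$, and open an epoch.
\ELSIF{the epoch has $P$ complete rounds}
\STATE (E2) Set $c\gets$ mean of their final points $v$, $(Z,S)\gets(Z/4,8S)$, and open an epoch.
\ELSIF{$\rho>0$ and the epoch has lasted $\lfloor S^2/H\rfloor$ steps}
\STATE (E3) Set $c\gets$ mean of $x(\cdot)$ over the epoch, $(Z,S)\gets(Z/4,8S)$, and open an epoch.
\ELSIF{the round is complete}
\STATE Set $u\gets v$ and open a round.
\ELSIF{the stage is complete}
\STATE Open a stage.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Assumptions~\ref{as:cost} and~\ref{as:net} are in force throughout the analysis of the algorithm. Robustness enters only through the next lemma.

\begin{lemma}\label{lem:graph}
(i) If $A_1,A_2$ are $F$-local, then $\cV\setminus(A_1\cup A_2)$ is nonempty and induces a connected subgraph.
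(ii) No four small sets cover $\cV$. In particular, at least $F+1$ vertices lie outside any three small sets.
\end{lemma}
\begin{proof}
If $A_1\cup A_2=\cV$, then $\cV\setminus A_1$ and $\cV\setminus A_2$ are disjoint and nonempty, and neither is $(2F+1)$-reachable. This contradicts robustness. A vertex outside $A_1\cup A_2$ has at most $2F$ neighbours in that union. Hence neither $\cV\setminus(A_1\cup A_2)$ nor any of its components is $(2F+1)$-reachable, and there is only one component. This proves (i).

If $F$-local sets $A_1,\dots,A_4$ covered $\cV$, then $\cV\setminus(A_1\cup A_2)$ and $\cV\setminus(A_3\cup A_4)$ would be disjoint, nonempty and not $(2F+1)$-reachable, which is again impossible. So the complement of three small sets is not small, and it has more than $F$ elements.
\end{proof}

The following proposition is an instance of known results on general adversary structures~\cite{FM98,KGSR02}. We include a proof, which combines relaying along paths~\cite{Dol82} with the phase king method~\cite{BG89}.

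\begin{proposition}\label{prop:table}
Suppose each $i\in\cR$ holds a number $g_i\in[-L,L]$. There is a deterministic protocol after which, within $\Delta$ exchanges, all non-faulty agents hold the same vector in $[-L,L]^N$, with $i$th entry $g_i$ for every $i\in\cR$.
\end{proposition}
\begin{proof}
We first simulate a direct link from $i$ to $j$ in at most $N$ exchanges. A copy of the message, labelled by its route, is relayed along every simple path from $i$ to $j$. Agent $j$ accepts a value if, for some $F$-local set $A$ containing neither $i$ nor $j$, every path avoiding $A$ delivered that value. It uses $0$ if there is no such value or more than one. Let $i,j\in\cR$. The true value qualifies with $A=\cA$. No other value qualifies, because by Lemma~\ref{lem:graph}(i) some path avoids both $A$ and $\cA$.

Now fix a sender. Over the simulated links it sends its number to everyone, and each agent takes what it receives as its current value. For $k=1,\dots,N$ the agents do the following.
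\begin{enumerate}
\item Everyone reports its current value to everyone, itself included.
\item Agent $k$ looks for a value reported to it by all agents outside some union of two small sets. It sends this value to everyone, or $0$ if there is none.
\item An agent that received the same report in step 1 from all agents outside some small set adopts that value. Every other agent adopts the value sent by $k$.
\end{enumerate}
By Lemma~\ref{lem:graph}(ii), the values in steps 2 and 3 are unique when they exist. Once the non-faulty agents agree, they keep their value, since $\cA$ is small. In particular, the number of a non-faulty sender is preserved.

Consider an iteration with $k\in\cR$, and suppose a non-faulty agent adopts a value by the first rule of step 3, with small set $A$. All agents outside $A\cup\cA$ reported this value to $k$ as well, so $k$ sends it. Hence all non-faulty agents agree after this iteration.

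Run the protocol for all senders in parallel and project the results onto $[-L,L]$. It takes at most $N(2N+1)\le\Delta$ exchanges.
\end{proof}

A new instance is started at each step, and the instances run in parallel. If $|\cA|\le F$ is known, a majority vote over $2F+1$ internally disjoint paths can replace the relay over all paths. Such paths exist by Lemma~\ref{lem:graph}(i) and Menger's theorem. Each message then contains a number of reals polynomial in $N$.

The next three lemmas treat epochs, stages and rounds. Let $E$ be the number of epochs that contain a step of $[T]$, and let $(c_e,Z_e,S_e)$ be the parameters of epoch $e$.

\begin{lemma}\label{lem:epoch}
For every $e\le E$,
\[
Z_e\le DS_e,\qquad 2^{(e-1)/2}S_1\le S_e\le\max\{S_1,LT\}.
\]
Consequently $E\le1+2\log_2\max\{1,LT/S_1\}$, and every epoch has $b\ge2L$ and $S^2\ge H$.
\end{lemma}
\begin{proof}
Initially $Z/S=D$. Rules (E2) and (E3) decrease this ratio. Rule (E1) can apply only if $w\le D$, since $v,c\in X$, and the new ratio is then $8Z/S=w/8\le D$. Each rule doubles $ZS$, so
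\[
S_e^2\ge Z_eS_e/D=2^{e-1}S_1^2 .
\]
In particular $S_e\ge QL$, which gives $b\ge2L$ and $S^2\ge H$.

Only (E2) and (E3) increase $S$. A complete stage lasts at least $b/(2L)$ steps. So (E2) implies $T\ge Pb/(2L)=32S/L$, and hence $8S\le LT$. Rule (E3) implies $T\ge S^2/(2H)$, and hence $8S\le16HT/S\le LT$.
\end{proof}

\begin{lemma}\label{lem:stage}
At the end of a stage of $n$ steps, we have $|G_i-G_{i'}|\le2b$ for all $i,i'\in W$, and
\begin{equation}\label{eq:stage}
\ell_i(z)\le\mu(z-u)^2+\tau\ln N+\frac{nL^2}{2\mu}\qquad\text{for all }i\in W,\ z\in X .
\end{equation}
Consecutive points $y_t$ within the stage differ by at most $2L/\mu$.
\end{lemma}
\begin{proof}
Number the steps of the stage $1,\dots,n$, and let $\Psi_k$ be the function $\Psi$ after $k$ updates. For $k<n$ the numbers $G_i$ lie in an interval of length less than $b$. The last update adds at most $2L\le b$ to this length, which proves the first claim.

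Each $\ell_i$ is affine with slope $-G_i$. Let $\pi$ be the distribution on $W$ proportional to $e^{\ell_i(z)/\tau}$. For $k<n$,
\[
\Psi_k''(z)=2\mu-\frac{\operatorname{Var}_{i\sim\pi}(G_i)}{\tau}\ge2\mu-\frac{b^2}{4\tau}=\mu .
\]
Thus $y_{k+1}$ is the unique minimizer of $\Psi_k$ on $X$. The next update changes each $\ell_i(z)$, and therefore $\Psi(z)$, by at most $L|z-y_{k+1}|$. So $\Psi_{k+1}(y_{k+1})=\Psi_k(y_{k+1})$, and for $z\in X$,
\begin{equation}\label{eq:growth}
\Psi_{k+1}(z)\ge\Psi_k(y_{k+1})+\frac\mu2(z-y_{k+1})^2-L|z-y_{k+1}| .
\end{equation}
It follows that $\min_X\Psi_{k+1}\ge\min_X\Psi_k-L^2/(2\mu)$. Since $\min_X\Psi_0\ge-\tau\ln N$ and $\Psi_n(z)\le\mu(z-u)^2-\ell_i(z)$, we obtain \eqref{eq:stage}.

Finally, if $k+2\le n$, then $\Psi_{k+1}(y_{k+2})\le\Psi_{k+1}(y_{k+1})=\Psi_k(y_{k+1})$. Taking $z=y_{k+2}$ in \eqref{eq:growth} gives $|y_{k+2}-y_{k+1}|\le2L/\mu$.
\end{proof}

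We now record some facts about the active set $W$ and the number $m$. When a stage is opened, $U^+$ and $U^-$ are small. Lemma~\ref{lem:graph}(ii) then shows that $|W\cap\cR|\ge F+1$ and that $W$ is not small, so $m$ is well defined. Every complete stage removes an agent from $W$, so a round has at most $N$ stages. An epoch has at most $P$ rounds, and hence at most $Q$ stages.

By the choice of $m$, the set $\{i\in W:G_i\le m\}$ is not small, while $\{i\in W:G_i<m\}$ is small. By Lemma~\ref{lem:graph}(ii), $\{i\in W:G_i\ge m\}$ is not small either. Therefore
\begin{equation}\label{eq:median}
\min_{i\in W\cap\cR}G_i\le m\le\max_{i\in W\cap\cR}G_i .
\end{equation}
Moreover, $m$ is non-decreasing in each $G_i$, and adding a constant to all the $G_i$ adds it to $m$. So within a stage $m$ starts from $0$ and changes by at most $L$ per step.

Let $\theta=1/(16N)$. Call a weight sequence \emph{allowed} if on each stage it equals
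\begin{equation}\label{eq:allowed}
(1-\theta)p+\theta\cdot(\text{uniform distribution on }W\cap\cR),
\end{equation}
where $p$ is a stochastic vector on $W\cap\cR$ that may depend on the stage. For a given execution, the allowed sequences form a compact convex set. Each of them is $(\frac1{16N^2},F+1)$-balanced and has at most $QE$ pieces.

\begin{lemma}\label{lem:round}
Consider a round of $n$ steps with starting point $u$ and final point $v$. For every $z\in X$ there are allowed weights on its stages such that
\[
\sum_{t\text{ in the round}}\langle\alpha(t),g(t)\rangle(y_t-z)\le\frac\kappa2\big[(z-u)^2-(z-v)^2\big]+N\tau\ln N+\frac{nL^2}{2\mu}+\chi\,\frac b8|z-v|,
\]
where $\chi=-1$ if the round is complete and $\chi=1$ otherwise.
\end{lemma}
\begin{proof}
Index the stages of the round by $s$. Let $\ell^s$, $G^s$ and $m^s$ be the values at the end of stage $s$, and let $\alpha^s$ and $p^s$ be its vectors in \eqref{eq:allowed}. Put $G^\alpha=\sum_s\langle\alpha^s,G^s\rangle$ and $G^p=\sum_s\langle p^s,G^s\rangle$.

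Write $\ell_i^s(z)=\ell_i^s(v)+G_i^s(v-z)$, and apply \eqref{eq:stage} at the point $v$ in each stage. There are at most $N$ stages and $N\mu=\kappa/2$, so the sum in the lemma is at most
\[
G^\alpha(v-z)+\frac\kappa2(v-u)^2+N\tau\ln N+\frac{nL^2}{2\mu}.
\]
Let $M$ have its final value in the round. The point $v$ minimizes $Mx+\frac\kappa2(x-u)^2$ over $x\in X$, so
\[
M(v-z)+\frac\kappa2(v-u)^2\le\frac\kappa2\big[(z-u)^2-(z-v)^2\big].
\]
It remains to choose the weights so that $(G^\alpha-M)(v-z)\le\chi\frac b8|z-v|$. By Lemma~\ref{lem:stage},
\[
|G^\alpha-G^p|\le N\theta\cdot2b=b/8 .
\]
By \eqref{eq:median}, each $p^s$ can be chosen with $\langle p^s,G^s\rangle=m^s$. This gives $G^p=M_0$, where $M_0=\sum_sm^s$. If the round is not complete, then $M=M_0$ and we are done.

Suppose the round is complete because $U^+$ is not small. Then $M=M_0+b/4$, and the choice just made has $G^\alpha-M\le-b/8$. The set $U^+$ contains a non-faulty agent $i$. In the stage $s$ in which $i$ was added, it was active and $G_i^s\ge m^s+b/2$. Replacing this one vector $p^s$ by the point mass at $i$ gives $G^p\ge M_0+b/2$, and so $G^\alpha-M\ge b/8$. Use the first choice if $v\ge z$ and the second if $v<z$. The case of $U^-$ is symmetric.
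\end{proof}

We can now prove the upper bound.

\begin{theorem}[Regret Bound with Few Weight Changes]\label{thm:upper}
Let Assumptions~\ref{as:cost} and~\ref{as:net} hold, and let $K,T\ge1$. Run Algorithm~\ref{alg} with
\[
S_1=\max\big\{S_0,\ LT\,2^{-(\lfloor K/Q\rfloor-1)/2}\big\},\qquad
S_0=\begin{cases}QL,&\rho>0,\\ QL\sqrt T,&\rho=0.\end{cases}
\]
In every execution there is a $(\frac1{16N^2},F+1)$-balanced weight sequence $\alpha$ with at most $\min\{K,\,Q(1+2\log_2T)\}$ pieces such that, for all $j\in\cR$,
\[
\Reg^j_{\alpha,T}\le4LDT\,2^{-K/(2Q)}+9\Delta Q\cdot
\begin{cases}\dfrac{L^2}{\rho}(1+\ln T),&\rho>0,\\[2mm] LD\sqrt T,&\rho=0.\end{cases}
\]
Here $Q=\mathcal O(N^3\ln N)$ and $\Delta Q=\mathcal O(N^5\ln N)$.
\end{theorem}
\begin{proof}
If $K<Q$, the constant uniform weights on $\cR$ suffice, because the regret never exceeds $LDT$. Let $K\ge Q$. Lemma~\ref{lem:epoch} gives $E\le\min\{\lfloor K/Q\rfloor,1+2\log_2T\}$, so every allowed sequence has the required number of pieces.

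Fix $z\in X$, and choose the weights in each round by Lemma~\ref{lem:round}. Their dependence on $z$ will be removed below.

\medskip\noindent\textbf{Bounding the cost of the delay.}
The weights are supported on $\cR$, so Assumption~\ref{as:cost} gives
\[
\sum_i\alpha_i(t)\big(f_t^i(x(t))-f_t^i(z)\big)\le\langle\alpha(t),g(t)\rangle(y_t-z)+L|x(t)-y_t|-\frac\rho2(x(t)-z)^2 .
\]
By \eqref{eq:play}, $\sum_t|x(t)-y_t|\le\Delta\sum_{t<T}|y_{t+1}-y_t|$. An increment within a stage is at most $2L/\mu$. There are fewer than $QE$ other increments, each at most $D$. Let $I_e$ be the set of steps of epoch $e$, let $n_e=|I_e|$, and let $\mu_e$ be its value of $\mu$. Then
\begin{equation}\label{eq:split}
\sum_{t=1}^T\sum_i\alpha_i(t)\big(f_t^i(x(t))-f_t^i(z)\big)\le\sum_{e=1}^EJ_e+\Delta QLD\,E,
\end{equation}
where
\[
J_e=\sum_{t\in I_e}\Big[\langle\alpha(t),g(t)\rangle(y_t-z)-\frac\rho2(x(t)-z)^2\Big]+\frac{2\Delta L^2n_e}{\mu_e}.
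\]

\medskip\noindent\textbf{Bounding one epoch.}
Drop the index $e$. Let $v_1,v_2,\dots$ be the final points of the complete rounds of the epoch, and let $v$ be the final point of its last round. Only the last round can be incomplete. Summing Lemma~\ref{lem:round} over the rounds gives
\begin{equation}\label{eq:J}
\begin{split}
J\le{}&\kappa(v-c)(z-c)+\frac b8|z-v|+Q\tau\ln N+\frac{3\Delta L^2n}{\mu}-Y,\\
Y={}&\frac\kappa2(v-c)^2+\frac b8\sum_k|z-v_k|+\frac\rho2\sum_{t\in I}(x(t)-z)^2 .
\end{split}
\end{equation}

Within a round, $M$ starts from $0$ and changes by at most $L+b/4\le b$ per step. So the variable $v$ of the algorithm starts from $c$ and moves by at most $b/\kappa=512w/P\le w$ per step. The epoch ends as soon as $|v-c|\ge w$, and hence its final point satisfies $|v-c|\le2w$. From \eqref{eq:param} we now get
\begin{align*}
\kappa(v-c)(z-c)&\le2\kappa w|z-c|=\frac S4|z-c|,\\
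\frac b8|z-v|&\le\frac{8S}{P}|z-c|+\frac{1024Z}{P}\le\frac S4|z-c|+\frac Z4,\\
Q\tau\ln N&=\frac{2^{20}N^2\ln N}{P}\,Z\le\frac Z4,\\
\frac{3\Delta L^2n}{\mu}&=\frac{nHZ}{4S^2}.
\end{align*}
If $\rho>0$, then $n\le S^2/H$ by (E3), and the last quantity is at most $Z/4$. If $\rho=0$, it is at most $nHD/(4S_1)$ by Lemma~\ref{lem:epoch}. Thus
\begin{equation}\label{eq:J2}
J\le\frac{3Z}4+\frac S2|z-c|-Y+\mathbf 1(\rho=0)\frac{nHD}{4S_1}.
\end{equation}

\medskip\noindent\textbf{Passing the budget to the next epoch.}
Define $\Gamma_e=Z_e+S_e|z-c_e|$ for $e\le E$, and $\Gamma_{E+1}=0$. Put $\omega_e=64H/\rho$ if $\rho>0$, and $\omega_e=n_eHD/(4S_1)$ if $\rho=0$. We claim that
\begin{equation}\label{eq:tele}
J_e\le\Gamma_e-\Gamma_{e+1}+\omega_e .
\end{equation}
For $e=E$ this follows from \eqref{eq:J2} and $Y\ge0$. For $e<E$, write $c'=c_{e+1}$. Each rule uses one of the three terms of $Y$ in \eqref{eq:J}.
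\begin{itemize}
\item Under (E1), $Y\ge\kappa w^2/2=4Z$, while $\Gamma_{e+1}=4Z+\frac S2|z-c|$.
\item Under (E2), convexity gives $Y\ge\frac{Pb}8|z-c'|=8S|z-c'|$, while $\Gamma_{e+1}=\frac Z4+8S|z-c'|$.
\item Under (E3), again $\Gamma_{e+1}=\frac Z4+8S|z-c'|$. Convexity and $n\ge S^2/(2H)$ give
\[
Y\ge\frac{\rho n}2(z-c')^2\ge8S|z-c'|-\frac{32S^2}{\rho n}\ge8S|z-c'|-\frac{64H}\rho .
\]
\end{itemize}
In each case \eqref{eq:J2} yields \eqref{eq:tele}. Since $\Gamma_1\le2S_1D$, the left side of \eqref{eq:split} is at most
\begin{equation}\label{eq:total}
2S_1D+\sum_{e=1}^E\omega_e+\Delta QLD\,E .
\end{equation}

\medskip\noindent\textbf{Choosing one weight sequence.}
For every $z\in X$ we have found an allowed $\alpha$ for which the left side of \eqref{eq:split} is at most \eqref{eq:total}. That left side is continuous, linear in $\alpha$ and concave in $z$. Both variables range over compact convex sets, and the stages do not depend on $z$. By the minimax theorem~\cite{Sio58}, $\min_\alpha\max_z=\max_z\min_\alpha$ for such a function. Hence one allowed $\alpha$ works for all $z$, and \eqref{eq:total} bounds $\Reg^j_{\alpha,T}$ for every $j\in\cR$.

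Finally, $2S_1D\le4LDT\,2^{-K/(2Q)}+2S_0D$ and $E\le3(1+\ln T)\le6\sqrt T$. If $\rho>0$, then $LD\le2L^2/\rho$ and $64H\le4QL^2$, so
\[
2S_0D+\sum_e\omega_e+\Delta QLD\,E\le(8+2\Delta)QE\,\frac{L^2}{\rho}\le9\Delta Q\,\frac{L^2}\rho(1+\ln T).
\]
If $\rho=0$, then $\sum_e\omega_e\le THD/(4S_0)\le LD\sqrt T$. The same sum is then at most $(2Q+1+6\Delta Q)LD\sqrt T\le9\Delta QLD\sqrt T$.
\end{proof}

For $\rho>0$, the choice $S_1=QL$ requires no knowledge of the horizon. The proof shows that it gives regret at most $9\Delta Q\frac{L^2}{\rho}(1+\ln T)$, with at most $Q(1+2\log_2T)$ pieces, at every $T$.

We turn to lower bounds. The construction holds the agents near a positive point while one of them, in turn, prefers a smaller point. If the network keeps ignoring this agent, then $0$ becomes better in hindsight for every agent. If the network gives way to it, that agent is declared faulty. Part (ii) below is the classical lower bound for a single learner (see~\cite{CL06,ABRT08}), included for completeness.

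\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\cG$ be any graph with $N\ge2$ vertices, and let $F\ge1$, $X=[-3,3]$, $L=5$ and $\rho\in\{0,1\}$. Fix $K,T\ge1$ and a deterministic algorithm.
\begin{enumerate}
\item[(i)] There is an execution, satisfying Assumption~\ref{as:cost} and with at most one faulty agent, in which
\[
\max_{j\in\cR}\Reg^j_{\alpha,T}\ge T\,(12N)^{-7NK}
\]
for every weight sequence with $\sum_{t<T}\|\alpha(t+1)-\alpha(t)\|_1\le2(K-1)$. This includes every sequence with at most $K$ pieces, balanced or not.
\item[(ii)] There is an execution, satisfying Assumption~\ref{as:cost} and without faulty agents, in which every weight sequence has $\Reg^1_{\alpha,T}\ge\frac1{12}\ln(1+T/2)$. If $\rho=0$, there is also one in which every weight sequence has $\Reg^1_{\alpha,T}\ge\sqrt{T/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $|a|\le2$, let $\phi_a(z)=z^2/2+az$ on $X$, continued outside $X$ by its tangent lines. These costs satisfy Assumption~\ref{as:cost} for both values of $\rho$. Projection onto $X$ increases no cost, so in this proof $x_j(t)$ denotes the projected decision.

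We first prove (ii). Give all agents the same costs, so that the weights are irrelevant. Draw $q$ uniformly from $[0,1]$, draw independent Bernoulli$(q)$ variables $a_t$, and use $\phi_{-a_t}$. The expected posterior variance of $q$ after $t-1$ observations is $1/(6(t+1))$. Hence
\[
\mathbb E\big[\phi_{-a_t}(x_1(t))-\phi_{-a_t}(q)\big]=\tfrac12\mathbb E(x_1(t)-q)^2\ge\frac1{12(t+1)} .
\]
Summing over $t$ proves the first claim. For the second, use $|z-a_t|$ with independent uniform signs $a_t$. The expected cost of agent $1$ is at least $T$, and the best fixed point costs $T-|\sum_ta_t|$. The second moment of $\sum_ta_t$ is $T$ and its fourth moment is at most $3T^2$, so H\"older's inequality gives $\mathbb E|\sum_ta_t|\ge\sqrt{T/3}$.

For (i), set
\[
\varepsilon=\frac1{2N},\qquad n=2NK,\qquad\Lambda=(12N)^2,\qquad B=\Big\lfloor\frac T{\Lambda^n}\Big\rfloor,\qquad\lambda=\frac{\varepsilon^4B}{32N(n+1)} .
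\]
If $B=0$, the claimed bound is less than $(12N)^{-3NK}\le24^{-6}$, and it follows from (ii). Otherwise $B\ge T/(2\Lambda^n)$, so
\[
\lambda\ge\frac{T}{3072N^6K\,(12N)^{4NK}}\ge T\,(12N)^{-7NK}.
\]
It is therefore enough to force regret $\lambda$.

\medskip\noindent\textbf{The costs.}
Take consecutive blocks $I_1,\dots,I_n$ of lengths $B_k=B\Lambda^{k-1}$, starting at step $1$. They fit in $[T]$, and
\begin{equation}\label{eq:past}
\sum_{l<k}B_l\le\frac{B_k}{\Lambda-1}\le\frac{\varepsilon^2B_k}{32}.
\end{equation}
Let $\delta_k=\lambda/B_k$, and let $i_k$ run cyclically through $[N]$. Simulate the algorithm with all $N$ agents following it. The decisions at step $t$ are determined by earlier costs, so for $t\in I_k$ we may define
\[
\bar x_t=\frac1N\sum_{j=1}^Nx_j(t),\qquad
\sigma_t=\begin{cases}1,&\bar x_t\ge\delta_k,\\-1,&\bar x_t<\delta_k,\end{cases}\qquad
a_t^i=\sigma_t+\mathbf 1(i=i_k),\qquad f_t^i=\phi_{a_t^i}.
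\]
Put
\[
\Sigma_k=\sum_{t\in I_k}\sigma_t,\qquad \Xi_k=\frac1N\sum_{t\in I_k}\sum_{j=1}^Nx_j(t)^2 .
\]
Stop after the first block with $|\Sigma_k|>\varepsilon B_k$, or after block $n$ if there is none. The remaining costs and the faulty set are chosen below.

For every $i$ we have $a_t^i(\bar x_t-\delta_k)\ge0$, and so $a^i_t\bar x_t\ge a^i_t\delta_k$. If no agent is faulty, the regret against $z=0$ in block $k$, averaged over the agents, is therefore
\begin{equation}\label{eq:block}
\frac1N\sum_{j}\sum_{t\in I_k}\sum_i\alpha_i(t)f_t^i(x_j(t))\ge\frac{\Xi_k}2+\lambda\Big(\frac{\Sigma_k}{B_k}+\min_{t\in I_k}\alpha_{i_k}(t)\Big).
\end{equation}

\medskip\noindent\textbf{Case 1: $|\Sigma_k|\le\varepsilon B_k$ for all $k\le n$.}
Let no agent be faulty, and use $\phi_0$ for all remaining costs. These steps add non-negative regret against $0$.

Split the blocks into $2K$ groups of $N$ consecutive blocks. Each agent is $i_k$ exactly once in a group. If $\alpha$ has total $\ell_1$ variation $V$ within a group, then the decreases of its coordinates add up to $V/2$. The minima of the $N$ coordinates over the group thus add up to at least $1-V/2$. Summing \eqref{eq:block} over all blocks, the average regret is at least
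\[
\lambda\big(-\varepsilon n+2K-(K-1)\big)=\lambda .
\]

\medskip\noindent\textbf{Case 2: the last block $k$ has $|\Sigma_k|>\varepsilon B_k$ and $\Xi_k\ge\varepsilon^4B_k/(16N)$.}
Again let no agent be faulty, and continue with $\phi_0$. The bracket in \eqref{eq:block} is always at least $-1$. So the average regret is at least
\[
\frac{\varepsilon^4B_k}{32N}-n\lambda\ge(n+1)\lambda-n\lambda=\lambda .
\]

\medskip\noindent\textbf{Case 3: the last block $k$ has $|\Sigma_k|>\varepsilon B_k$ and $\Xi_k<\varepsilon^4B_k/(16N)$.}
Let $\cA=\{i_k\}$, and let this agent send the messages of the simulation. The other agents receive the same information as before and make the same decisions. Put $z^*=-\varepsilon\operatorname{sign}(\Sigma_k)$, and use $\phi_{-z^*}$ for all remaining costs. These steps add non-negative regret against $z^*$.

Fix $j\in\cR$ and any weights on $\cR$. In block $k$ all non-faulty agents have the cost $\phi_{\sigma_t}$. By the Cauchy--Schwarz inequality,
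\[
\sum_{t\in I_k}\phi_{\sigma_t}(x_j(t))\ge-\sqrt{B_kN\Xi_k}\ge-\frac{\varepsilon^2B_k}4,
\qquad\text{while}\qquad
\sum_{t\in I_k}\phi_{\sigma_t}(z^*)=\frac{\varepsilon^2B_k}2-\varepsilon|\Sigma_k|\le-\frac{\varepsilon^2B_k}2 .
\]
Each earlier step contributes at least $-4$ to the regret against $z^*$, because $\phi_a\ge-2$ and $\phi_a(z^*)\le2$. By \eqref{eq:past}, the regret of $j$ is at least
\[
\frac{\varepsilon^2B_k}4-\frac{\varepsilon^2B_k}8\ge\lambda .\qedhere
\]
\end{proof}

Together, the two theorems give the main result.

\begin{theorem}[Minimax Agent's Regret]\label{thm:main}
Let Assumptions~\ref{as:cost} and~\ref{as:net} hold with $X=[-3,3]$, $L=5$ and $\rho\in\{0,1\}$. Put $h(T)=1+\ln T$ if $\rho=1$, and $h(T)=\sqrt T$ if $\rho=0$. There is a constant $C$, depending only on $N$, such that for all $K,T\ge1$,
\[
\frac1C\Big(h(T)+Te^{-CK}\Big)\le\Val(T,K)\le C\Big(h(T)+Te^{-K/C}\Big).
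\]
In particular, on a fixed network:
\begin{enumerate}
\item Time-invariant weights give $\Val(T,1)=\Theta(T)$.
\item $\Val(T,K_T)=o(T)$ if and only if $K_T\to\infty$.
\item The optimal order $h(T)$ is attained with $\mathcal O(\ln T)$ pieces, and for every fixed $\delta>0$, regret $\mathcal O(T^{1-\delta})$ requires $\Omega(\ln T)$ pieces.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. A single faulty agent is $F$-local, so Theorem~\ref{thm:lower} applies. Hence $\Val(T,K)$ is at least each of the bounds in its parts (i) and (ii), and so at least half their sum. The first two consequences are immediate. For the third, $K=\lceil C(1+\ln T)\rceil$ makes $Te^{-K/C}\le1$, and $Te^{-CK}=\mathcal O(T^{1-\delta})$ forces $CK\ge\delta\ln T-\mathcal O(1)$.
\end{proof}

\section{CONCLUSION}\label{sec:conclusion}
For deterministic algorithms, one possible Byzantine agent is enough to rule out sublinear regret on a fixed convex combination of the non-faulty costs. On every $(2F+1)$-robust network, logarithmically many changes of the combination restore the fault-free rates $\ln T$ and $\sqrt T$, and this order of changes is necessary.

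Our bounds match in $T$ and $K$ up to constants that depend on $N$, including the constant in the exponent. Those constants are large, and we report no numerical experiments. Finding the right dependence on $N$ remains open. It would also be interesting to obtain the same guarantee with short messages on an unknown graph, and to decide whether randomization helps when the costs are fixed in advance.

\end{document}
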